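# Relaxed Greedy Selection at Nearly the Cost of Random Selection for Solving Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Greedy Kaczmarz methods choose their rows from the whole residual, which normally requires a matrix–vector product in every step or a stored Gram matrix. It is proved that neither is needed for the relaxed maximum-distance rule. Let the matrix be stored by rows and by columns, with $O(s)$ nonzeros in each. A randomized algorithm selects in every step, with high probability, a row whose squared distance is within a prescribed factor $1-\tau$ of the largest. For fixed $\tau$, the amortized cost of a step is $O(s)$ up to logarithmic factors, apart from nearly linear work per digit of accuracy. No assumption on the entries or the spectrum is made. The result extends to smooth convex losses, and to greedy blocks with average projections when the greedy parameter may decrease by a factor $1-\tau$ and the cost is weighted by the size and progress of each block. It yields a two-stage greedy extended method whose single-row form meets the work bound of the randomized extended Kaczmarz method up to logarithmic factors. In contrast, carrying out the exact maximum-distance rule is at least as hard as triangle detection.

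**Keywords** Least squares · Extended Kaczmarz method · Greedy block · Gauss–Southwell rule · Computational complexity

**Mathematics Subject Classification** 65F10 · 65F20 · 68W20

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have no zero row or column, and let $b\in\mathbb R^m$. The task is to compute the minimum-norm solution $x_{LS}=A^\dagger b$ of

$$\min_{x\in\mathbb R^n}\|b-Ax\|_2^2. \tag{1.1}$$

Write $\operatorname{nnz}(A)$ for the number of nonzeros of $A$, and $\kappa_F=\|A\|_F\|A^\dagger\|_2$. Let $s_r$ and $s_c$ be the largest numbers of nonzeros in a row and in a column, and put $s=s_r+s_c\le m+n$.

The randomized extended Kaczmarz (REK) method [21] uses one random column and one random row per iteration. An iteration costs $O(s)$ operations, and about $\kappa_F^2$ iterations gain a digit. Block versions were developed in [7, 15].

Greedy methods [1, 17, 19] select rows whose hyperplanes are far from the current iterate. The greedy block extended Kaczmarz (GBEK) method of Ke, Li and Yin [14] applies a relaxed maximum-distance rule to both rows and columns, and combines it with average projections. In the Gaussian experiments of [14] it needs several times fewer iterations than randomized methods with the same block sizes. However, each iteration evaluates $A^Tz$ and $Ax$ in full, however small the blocks are.

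This cost is the standard objection to greedy selection. It can be reduced to about $s_rs_c$ per selected row by sparse updates [18, 19], which gains nothing for dense matrices. A precomputed Gram matrix gives cheap steps [9], but takes a matrix–matrix product and, in general, quadratic memory. Maximizing over a random sample [10] can miss the distant rows. Random projections [8], nearest-neighbor search [6, 13] and maintained bounds on the gradient [20] have also been used. To my knowledge, none of these approaches guarantees, for every matrix, a constant-factor greedy choice in every step at a cost close to $s$.

Such a guarantee is proved in this paper. The idea suggested by the extended method is that columns can be used to select rows. The change of all residual entries can be estimated from a few random columns, and the number required is proportional to the squared displacement of the iterate. The triangle inequality allows this quantity to grow like $K^2$ over $K$ steps. For Kaczmarz iterates it grows only like $K$, and this makes the estimation affordable. The results are as follows.

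- Theorem 1 implements the relaxed rule with high probability. For single rows and a fixed tolerance, $K$ steps cost $\operatorname{nnz}(A)+sK$ operations up to logarithmic factors. For blocks, a step is charged according to its size and its progress. The theorem also covers matching pursuit and greedy coordinate descent for smooth convex losses of linear models.
- Theorem 2 solves (1.1) by the two iterations of GBEK, run one after the other instead of interleaved.
- Theorem 3 shows that a comparable implementation of the exact rule would detect triangles in graphs in almost quadratic time.

Several tools are borrowed. The clipped sampling estimator is due to Clarkson, Hazan and Woodruff [5], sampling from differences of iterates appears in [3], and dyadic partial sums are standard [4]. The closest work is the matrix–vector maintenance structure of Carmon, Jambulapati, Jin and Sidford [2], which uses a hierarchy of reference points and has a cost quadratic in the total path length. Lemma 1 is related to the estimate in Jones's convergence proof for projection pursuit [12]. The new step is to turn an inequality of this kind into a cost linear in the number of steps, at an accuracy relative to the current maximum distance.

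Section 2 presents the method and its analysis. Section 3 gives examples and treats the exact rule. Section 4 concludes.

## 2 The Tracked Greedy Block Method

The two iterations of GBEK have the same form, so they are treated together. Let $B\in\mathbb R^{p\times q}$ have no zero row or column, and let $f\in R(B)$. The $i$-th row is denoted by $B^{(i)}$, and $\beta_i=\|B^{(i)}\|_2$. The quantity $s$ now refers to $B$, which is stored by rows and by columns. Arithmetic is exact. Arithmetic operations, comparisons, elementary functions and uniform random numbers have unit cost.

Let $\psi(u)=(\psi_1(u_1),\dots,\psi_q(u_q))^T$, where each $\psi_j:\mathbb R\to\mathbb R$ is nondecreasing, $1$-Lipschitz and computable at unit cost. Kaczmarz methods correspond to $\psi(u)=v^{(0)}+u$. Starting from $u^{(0)}=0$, put

$$v^{(k)}=\psi(u^{(k)}),\qquad r^{(k)}=f-Bv^{(k)},\qquad d_i^{(k)}=\frac{|r_i^{(k)}|}{\beta_i},\qquad M_k=\max_i d_i^{(k)}.$$

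The greedy block of [14, 17] with parameter $\rho_k\in(0,1]$ is

$$\mathcal I_k=\big\{i:(d_i^{(k)})^2\ge\rho_kM_k^2\big\}. \tag{2.1}$$

For any nonempty block $\mathcal I_k$ with $t_k:=\min_{i\in\mathcal I_k}d_i^{(k)}>0$, the average projection is

$$\eta_k=\sum_{i\in\mathcal I_k}r_i^{(k)}e_i,\qquad h_k=\frac{\|\eta_k\|_2^2}{\|B^T\eta_k\|_2^2}B^T\eta_k,\qquad u^{(k+1)}=u^{(k)}+h_k. \tag{2.2}$$

Here $B^T\eta_k\neq0$, because $r^{(k)}\in R(B)$ and $\eta_k^Tr^{(k)}>0$. The *weight* of the step is

$$w_k=\|h_k\|_2^2/t_k^2.$$

It equals $1$ for a single row. In the Kaczmarz case, it counts the single projections of length $t_k$ that would reduce the squared error by the same amount.

The residual is tracked with the following estimator $\operatorname{Est}(g,\gamma,\xi)$ of $Bg$. If $g=0$, it returns $0$. Otherwise let

$$V=\|g\|_2^2,\qquad S=\big\lceil 6V\gamma^{-2}\ln(2p/\xi)\big\rceil .$$

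If $S\ge q$, it returns $Bg$. If $S<q$, it draws $S$ independent column indices, where $j$ has probability $g_j^2/V$. For each drawn $j$ it forms the vector with entries $B_{ij}V/g_j$, clipped to $[-\beta_iV/\gamma,\ \beta_iV/\gamma]$. It returns the mean of these vectors.

The method is given in Algorithm 1, where $L=\lceil\log_2(2\max\{p,q\})\rceil$.

---

**Algorithm 1** (The tracked greedy block method)

**Require:** $B,f,\psi$; $\tau\in(0,\frac12]$; $\varepsilon,\delta\in(0,1)$; either *block mode* with $\rho\in(0,1]$, or *single mode* with $\rho=1$.

1. Compute all $\beta_i$. Set $k=0$ and $\mu=\infty$.
2. Compute $r^{(k)}$ and $M_k$ exactly. If $M_k\le\varepsilon M_0$, return $v^{(k)}$.
3. If $M_k<4\mu$, set $\mu=M_k/8$. In either case set $a=k$, $\hat r^{(k)}=r^{(k)}$ and $\zeta=\tau\sqrt\rho\,\mu/(4L)$.
4. Let $\hat d_i=|\hat r_i^{(k)}|/\beta_i$ and $\hat M=\max_i\hat d_i$. If $\hat M<2\mu$, go to line 2.
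5. In single mode, let $\mathcal I_k$ consist of one maximizer of $\hat d_i$.
6. In block mode, set $t=\sqrt\rho(\hat M-\zeta)$ and repeat the following. Compute $d_i^{(k)}$ exactly on $\mathcal C=\{i:\hat d_i\ge t-\zeta\}$, and let $\mathcal I_k=\{i\in\mathcal C:d_i^{(k)}\ge t\}$. If $2|\mathcal I_k|\ge|\mathcal C|$, accept this block. Otherwise decrease $t$ by $2\zeta$.
7. Perform (2.2) with the exact residual entries on $\mathcal I_k$, and increase $k$ by one. If $k-a=q$, go to line 2.
8. Let $2^\ell$ be the largest power of two dividing $k-a$, and let $k'=k-2^\ell$. Set
$$\hat r^{(k)}=\hat r^{(k')}-\operatorname{Est}\Big(v^{(k)}-v^{(k')},\ \frac{\zeta}{L},\ \frac{\delta}{k(k+1)}\Big)$$
and go to line 4.

---

The analysis starts with a bound on the displacement, which holds for any choice of blocks.

**Lemma 1** *For the iteration (2.2), $w_j\ge1$ for all $j$. Moreover, for $k<l$,*

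$$\|v^{(l)}-v^{(k)}\|_2^2+\sum_{j=k}^{l-1}\|h_j\|_2^2\le2M_k\sum_{j=k}^{l-1}\frac{\|h_j\|_2^2}{t_j}, \tag{2.3}$$

$$\sum_{j=k}^{l-1}\|h_j\|_2^2\le4M_k^2\sum_{j=k}^{l-1}w_j. \tag{2.4}$$

*Proof* Write $h_j=B^T\lambda_j$ with $\lambda_j=\|\eta_j\|_2^2\,\eta_j/\|B^T\eta_j\|_2^2$. Since $\beta_i\le|r_i^{(j)}|/t_j$ on $\mathcal I_j$,

$$\lambda_j^Tr^{(j)}=\|h_j\|_2^2,\qquad \sum_i\beta_i|(\lambda_j)_i|\le\frac{\|h_j\|_2^2}{t_j}. \tag{2.5}$$

The last sum is at least $\|h_j\|_2$. Hence $\|h_j\|_2\ge t_j$, that is, $w_j\ge1$.

The function $\phi(u)=\sum_j\int_0^{u_j}\psi_j$ is convex, and its gradient $\psi$ is $1$-Lipschitz. By [16, Theorem 2.1.5],

$$\tfrac12\|\psi(u')-\psi(u)\|_2^2\le\phi(u')-\phi(u)-\psi(u)^T(u'-u)\le\tfrac12\|u'-u\|_2^2 .$$

Apply the left inequality to $u^{(k)},u^{(l)}$, and the right inequality to each step between them. This gives

$$\tfrac12\|v^{(l)}-v^{(k)}\|_2^2\le\sum_{j=k}^{l-1}\Big((v^{(j)}-v^{(k)})^Th_j+\tfrac12\|h_j\|_2^2\Big).$$

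By (2.5) and $|r_i^{(k)}|\le M_k\beta_i$,

$$(v^{(j)}-v^{(k)})^Th_j=\lambda_j^T(r^{(k)}-r^{(j)})\le M_k\frac{\|h_j\|_2^2}{t_j}-\|h_j\|_2^2 .$$

This proves (2.3). By the Cauchy–Schwarz inequality, the right side of (2.3) is at most $2M_k(\sum\|h_j\|_2^2)^{1/2}(\sum w_j)^{1/2}$, and (2.4) follows. □

For single rows $\|h_j\|_2=t_j$ and $2M_kt_j-t_j^2\le M_k^2$. Thus (2.3) gives $\|v^{(l)}-v^{(k)}\|_2\le M_k\sqrt{l-k}$, the growth typical of a random walk. The maximum distance is not monotone, so a version that tolerates its fluctuations is needed.

**Lemma 2** *Let $k<l$, $\mu>0$ and $\theta\in(0,1]$. If $M_j\ge\mu$ and $t_j\ge\theta M_j$ for $k\le j<l$, then*

$$\min\Big\{q,\ \frac{\|v^{(l)}-v^{(k)}\|_2^2}{\mu^2}\Big\}\le\frac4\theta\log_2\Big(\frac{2\sqrt q}{\theta}\Big)\sum_{j=k}^{l-1}\frac{\|h_j\|_2^2}{\mu^2}.$$

*Proof* If $M_k\ge\sqrt q\,\mu/\theta$, then $\|h_k\|_2^2\ge t_k^2\ge q\mu^2$, and the claim holds.

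Otherwise put $k_0=k$. Let $k_{c+1}$ be the first $j\in(k_c,l)$ with $M_j<M_{k_c}/2$, or $l$ if there is none. This splits $[k,l)$ into at most

$$1+\log_2(M_k/\mu)\le\log_2(2\sqrt q/\theta)$$

pieces. On the piece $[k_c,k_{c+1})$ one has $t_j\ge\theta M_{k_c}/2$, so (2.3) gives

$$\|v^{(k_{c+1})}-v^{(k_c)}\|_2^2\le\frac4\theta\sum_{j=k_c}^{k_{c+1}-1}\|h_j\|_2^2 .$$

Adding the displacements and applying the Cauchy–Schwarz inequality finishes the proof. □

The next lemma is a form of the sampling bound of [5].

**Lemma 3** *Let $\gamma>0$ and $\xi\in(0,1)$. With probability at least $1-\xi$, the vector $y=\operatorname{Est}(g,\gamma,\xi)$ satisfies $|y_i-(Bg)_i|\le\gamma\beta_i$ for all $i$. It has at most $s\min\{S,q\}$ nonzeros and is computed in $O(1+\operatorname{nnz}(g)+sL\min\{S,q\})$ operations.*

*Proof* Only the sampled case needs an argument. Fix $i$ and let $X=B_{ij}V/(\beta_ig_j)$ for a random index $j$. Then $\mathbb EX=(Bg)_i/\beta_i$ and $\mathbb EX^2\le V$.

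Let $Y$ be $X$ clipped at $c=V/\gamma$. Since $(|X|-c)_+\le X^2/(4c)$, it follows that $|\mathbb EY-\mathbb EX|\le\gamma/4$. Also $|Y-\mathbb EY|\le2c$ and $\operatorname{Var}Y\le V$. Bernstein's inequality for the mean $\bar Y$ of $S$ independent copies gives

$$\mathbb P\big(|\bar Y-\mathbb EY|>\tfrac34\gamma\big)\le2\exp\Big(-\frac{S(3\gamma/4)^2}{2V+\frac23(2c)(3\gamma/4)}\Big)=2e^{-3S\gamma^2/(16V)}\le\frac\xi p .$$

A union bound over $i$ proves the first claim. The indices are drawn by binary search in the cumulative sums of the nonzero $g_j^2$, and only the nonzeros of the drawn columns are visited. □

The main result can now be established.

**Theorem 1** *Algorithm 1 can be implemented with $O((p+q)L)$ words of memory in addition to $B$, so that the following hold with probability at least $1-\delta$.*

*(i) In single mode, every selected row satisfies $(d_i^{(k)})^2\ge(1-\tau)M_k^2$. In block mode, every $\mathcal I_k$ is exactly the block (2.1) for some $\rho_k\in[(1-\tau)\rho,\rho]$.*

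*(ii) For every $K\ge1$ reached by the algorithm, the first $K$ steps and any stopping test that follows them take*

$$O\Big(\Lambda\operatorname{nnz}(B)\log\frac2\varepsilon+\Lambda s\sum_{k<K}|\mathcal I_k|+\frac{\Lambda^8s}{\tau^2\rho^{3/2}}\sum_{k<K}w_k\Big) \tag{2.6}$$

*operations, where $\Lambda=\log_2(2pqK/(\rho\delta))$. In single mode this is*

$$O\big(\Lambda\operatorname{nnz}(B)\log(2/\varepsilon)+\Lambda^8\tau^{-2}sK\big).$$

*Proof* A *round* consists of the steps between two executions of line 2. A *level* consists of the consecutive rounds with one value of $\mu$. The interval of steps $[k',k)$ in line 8 is called a *window*.

*Accuracy.* Each call of Est uses new random numbers, and its arguments are determined by the past. By Lemma 3, the probability that some call fails is at most $\sum_{k\ge1}\delta/(k(k+1))=\delta$. Assume that no call fails.

The vector $\hat r^{(k)}$ is $r^{(a)}$ minus one estimate for each nonzero binary digit of $k-a$, and the corresponding windows partition $[a,k)$. There are at most $L$ of them, so

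$$|\hat d_i-d_i^{(k)}|\le\zeta\le\mu/8\qquad\text{for all }i. \tag{2.7}$$

A step is taken only if $\hat M\ge2\mu$. Hence $M_k\ge\mu$ in every step.

*Selection.* In single mode, (2.7) shows that the selected distance is at least $M_k-2\zeta\ge(1-\tau/2)M_k$.

In block mode, $t\le\sqrt\rho M_k$ throughout line 6. By (2.7), each trial block equals $\{i:d_i^{(k)}\ge t\}$, and so it is nonempty. If a trial is rejected, every $i\in\mathcal C$ satisfies $d_i^{(k)}\ge t-2\zeta$. The next trial block therefore contains $\mathcal C$ and is more than twice as large as the rejected one. Thus there are at most $L-1$ rejections, and the accepted threshold satisfies

$$t\ge\sqrt\rho(M_k-2\zeta)-2(L-1)\zeta\ge\sqrt\rho M_k-2L\zeta\ge(1-\tau/2)\sqrt\rho\,M_k .$$

Since $(1-\tau/2)^2\ge1-\tau$, this proves (i) with $\rho_k=t^2/M_k^2$. By the same doubling, the candidate sets of all trials have total size at most $4|\mathcal I_k|$. In both modes Lemma 2 applies to every window, with $\theta=\sqrt\rho/2$.

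*Exact residuals.* After line 3 one has $M_k\ge4\mu$, so each round contains a step. If a round ends in line 4, then $M_k<4\mu$, and either the algorithm stops or $\mu$ is at least halved. All values of $\mu$ lie in $(\varepsilon M_0/8,\ M_0/8]$. Every other completed round contains $q$ steps. Hence line 2 is executed at most $2+\log_2(1/\varepsilon)+K/q$ times.

The values $\hat d_i$ are kept in a balanced search tree, which is rebuilt in each round. Since $p\le\operatorname{nnz}(B)\le qs$, lines 1–3 cost $O(L\operatorname{nnz}(B)\log(2/\varepsilon)+LsK)$ in total.

*Sampled columns.* Line 8 uses $\gamma=\zeta/L$, so $\mu/\gamma=4L^2/(\tau\sqrt\rho)$. For a window $[k',k)$ with $k\le K$, the definition of $S$ and Lemma 2 give

$$\min\{S,q\}\le1+\frac{C_1\Lambda^5}{\tau^2\rho}\min\Big\{q,\frac{\|v^{(k)}-v^{(k')}\|_2^2}{\mu^2}\Big\}\le1+\frac{C_2\Lambda^6}{\tau^2\rho^{3/2}}\sum_{j=k'}^{k-1}\frac{\|h_j\|_2^2}{\mu^2},$$

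where $C_1,C_2$ are absolute constants.

Windows of equal length are disjoint, so each step lies in at most $L$ windows. Each window lies in one level, and a level begins at an iterate with maximum distance $8\mu$. By (2.4), over any initial segment of a level,

$$\sum_j\|h_j\|_2^2/\mu^2\le256\sum_jw_j .$$

Using $w_k\ge1$, the sum of $\min\{S,q\}$ over all windows is therefore

$$O\Big(\Lambda^7\tau^{-2}\rho^{-3/2}\sum_{k<K}w_k\Big). \tag{2.8}$$

*Implementation.* Keep a stack of the at most $L$ windows that partition $[a,k)$. With each window store its increment of $v$ and its estimate as sparse lists. The new window in line 8 is the union of the latest step and the top $\ell$ windows. Remove these windows, add their increments to that of the latest step, and add their estimates back to $\hat r$. Then subtract the new estimate and push the new window. Sparse sums are accumulated in scratch arrays of lengths $p$ and $q$. This uses $O((p+q)L)$ memory.

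Each estimate is applied once and undone at most once, and changing an entry in the tree costs $O(L)$. By Lemma 3, sampling and all changes of $\hat r$ cost $O(sL)$ times (2.8), plus the lengths of the increment lists.

Step $k$ changes at most $s|\mathcal I_k|$ entries of $v$ and lies in at most $L$ windows. So all increment lists are formed in $O(Ls\sum|\mathcal I_k|)$ operations. Listing the candidates from the tree, evaluating their residuals and performing (2.2) cost $O((L+s)|\mathcal I_k|)$ in step $k$. Adding these contributions gives (2.6). □

**Remark 1** The estimates affect only the choice of rows, and the steps themselves are exact. Hence every convergence result that needs only the selection property (i) applies to Algorithm 1 unchanged.

**Remark 2** Suppose that the Gram matrix of the normalized rows in $\mathcal I_k$ has smallest eigenvalue at least $\omega>0$. Then $\|B^T\eta_k\|_2^2\ge\omega\sum_i\beta_i^2(\eta_k)_i^2$. The Cauchy–Schwarz inequality gives $\|\eta_k\|_2^4\le|\mathcal I_k|M_k^2\sum_i\beta_i^2(\eta_k)_i^2$. It follows that

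$$w_k\le\frac{|\mathcal I_k|}{(1-\tau)\rho\omega}.$$

For fixed $\rho,\tau,\omega$, such blocks thus cost about $s$ per selected row. For arbitrary blocks in the Kaczmarz case, the sum of the weights is bounded in (2.10) below.

The problem (1.1) is solved by two calls of Algorithm 1.

1. Run it with $B=A^T$, $f=0$ and $\psi(u)=b+u$. Call the output $z$.
2. Run it with $B=A$, $f=b-z$ and $\psi(u)=u$. Call the output $x$.

The second call is admissible because $b-z\in R(A)$. In block mode these are the column and row iterations of GBEK, with the parameters $\rho_k$ of Theorem 1 and with $z$ fixed during the row iteration. Define

$$\Gamma(B)=\max_{0\ne y\in R(B^T)}\frac{\|y\|_2^2}{\max_i|(By)_i|^2/\beta_i^2}.$$

Since $\|By\|_2^2\le\|B\|_F^2\max_i|(By)_i|^2/\beta_i^2$, both $\Gamma(A)$ and $\Gamma(A^T)$ lie in $[1,\kappa_F^2]$. In the next theorem, $\tilde O$ hides factors polylogarithmic in $m$, $n$, $\kappa_F$, $1/\delta$ and $\log(2/\varepsilon)$.

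**Theorem 2** *Fix $\rho$ and $\tau$, and let $0<\varepsilon<\kappa_F^{-2}$. With probability at least $1-2\delta$, both calls terminate and*

$$\|x-x_{LS}\|_2\le3\varepsilon\kappa_F^2\|x_{LS}\|_2 .$$

*On this event, the total work in single mode is*

$$\tilde O\Big(\big(\operatorname{nnz}(A)+s\,\Gamma(A)+s\,\Gamma(A^T)\big)\log\frac2\varepsilon\Big). \tag{2.9}$$

*In block mode it is (2.9) plus $\tilde O(sN)$, where $N$ is the sum of the sizes of all selected blocks.*

*Proof* Consider one call on the event of Theorem 1. Write $\Gamma=\Gamma(B)$ and $\rho'=(1-\tau)\rho$. Let $v^*$ be the solution of $Bv=f$ nearest to $v^{(0)}$, and let $D_k=\|v^{(k)}-v^*\|_2$. Since $v^{(k)}-v^*\in R(B^T)$,

$$M_k\le D_k\le\sqrt\Gamma M_k .$$

By (2.5), $h_k^T(v^{(k)}-v^*)=-\|h_k\|_2^2$. Therefore

$$D_{k+1}^2=D_k^2-w_kt_k^2\le(1-\rho'w_k/\Gamma)D_k^2 ,$$

and in particular $w_k\le\Gamma/\rho'$. If step $K-1$ is taken, then

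$$D_{K-1}\ge M_{K-1}>\varepsilon M_0/8\ge\varepsilon D_0/(8\sqrt\Gamma).$$

Combining these inequalities yields

$$K\le\sum_{k<K}w_k\le\frac{\Gamma}{\rho'}\Big(1+\ln\frac{64\,\Gamma}{\varepsilon^2}\Big). \tag{2.10}$$

So the call terminates. As $\Gamma<1/\varepsilon$, the work bounds follow from (2.6).

At termination, $D_K\le\sqrt\Gamma\,\varepsilon M_0\le\varepsilon\kappa_FD_0$. For the first call this reads

$$\|z-(b-Ax_{LS})\|_2\le\varepsilon\kappa_F\|Ax_{LS}\|_2.$$

Hence $\bar x=A^\dagger(b-z)$ satisfies $\|\bar x-x_{LS}\|_2\le\varepsilon\kappa_F^2\|x_{LS}\|_2$. The second call gives $\|x-\bar x\|_2\le\varepsilon\kappa_F\|\bar x\|_2\le2\varepsilon\kappa_F\|x_{LS}\|_2$. The triangle inequality finishes the proof. □

**Remark 3** A maximum dominates every average. Hence no fixed sampling distribution gives a random row projection a worst-case expected contraction factor smaller than $1-1/\Gamma(B)$. The bound (2.9) thus corresponds to the best such distributions, without computing them. If $\Gamma$ is known, bounds of this type for dense matrices can also be obtained by restarting the matrix-game solvers of [3, 5]. The point here is that the greedy iteration itself attains (2.9), and by Theorem 1 it keeps its advantage whenever it needs fewer steps.

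## 3 Examples and the Exact Rule

The comparisons in this section are operation counts, with $\tau$ fixed. No numerical experiments are reported. Table 1 lists the cost of a single-row step.

**Table 1** Costs for a $p\times q$ matrix $B$, up to logarithmic factors

| Selection | Cost per step | Additional work | Additional memory |
|---|---|---|---|
| One random row and one random column | $s_r+s_c$ | $\operatorname{nnz}(B)$ | $p+q$ |
| Greedy, full residual | $\operatorname{nnz}(B)$ | $\operatorname{nnz}(B)$ | $p+q$ |
| Greedy, sparse updates [19] | $s_rs_c$ | $\operatorname{nnz}(B)$ | $p+q$ |
| Greedy, stored Gram matrix [9] | $p+s_r$ | forming $BB^T$ | $p^2+q$ |
| Algorithm 1, amortized | $s_r+s_c$ | $\operatorname{nnz}(B)$ per digit | $p+q$ |

**Example 1** Let $A$ be dense, with $m\asymp n$ and $\kappa_F^2=O(n)$. By Theorem 2, the single-row greedy method solves (1.1) in $n^2$ operations per digit, up to logarithmic factors. Taking $n$ steps with full residuals costs order $n^3$, and forming the Gram matrices takes two matrix multiplications.

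**Example 2** In tomography with an $N\times N$ image, $N$ directions and $O(N)$ rays per direction, rows and columns have $O(N)$ nonzeros. Two rays typically intersect, so an exact residual update costs order $N^2$. Algorithm 1 needs amortized work $N$ per step up to logarithmic factors, the same order as the projection itself.

**Example 3** Let $F(y)=\sum_i\varphi_i((Ay)_i)$, where each $\varphi_i$ is convex with a $1$-Lipschitz derivative. Take $B=A^T$, $f=0$, $\psi_i=\varphi_i'$ and $u=Ay$. Then $r=-\nabla F(y)$, and a single-mode step is

$$y_j\leftarrow y_j-\nabla_jF(y)/\|A_{(j)}\|_2^2 ,$$

where $A_{(j)}$ is the $j$-th column. By Theorem 1, the index $j$ maximizes $|\nabla_jF(y)|^2/\|A_{(j)}\|_2^2$ within a factor $1-\tau$. This is the approximate Gauss–Southwell–Lipschitz rule of [18], now at amortized cost $s$ up to logarithmic factors. The squared loss gives weak matching pursuit. The logistic and Huber losses are also covered, although their gradients cannot be updated from a fixed Gram matrix.

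It remains to ask whether the tolerance $\tau$ can be removed. The best known exponent for detecting a triangle in a dense graph is that of matrix multiplication, by the method of [11]. The following reduction therefore gives evidence that it cannot.

**Theorem 3** *Suppose that, for every consistent $3n\times5n$ system with unit rows, the first $2n$ indices chosen by the Kaczmarz method with the exact maximum-distance rule, started from zero, can be computed in $T(n)$ operations including preprocessing. Then a triangle in a graph with $n$ vertices can be detected in $T(n)+O(n^2)$ operations.*

*Proof* Let $E$ be the adjacency matrix. Define vectors $g_a=(Ee_a,e_a)$ and $g_c'=(Ee_c,nEe_c)$ in $\mathbb R^{2n}$. Then

$$g_a^Tg_c'=(E^2)_{ac}+nE_{ac}.$$

This number is at least $n+1$ if $ac$ is an edge of a triangle, and lies in $[0,n]$ otherwise. Also $\|g_a\|_2^2\le n$ and $\|g'_c\|_2^2\le2n^3$. Put

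$$R=2n^2,\qquad\chi=\frac1{40n^4},\qquad\ell_k=1-5kn\chi^2\quad(1\le k\le2n).$$

Call the last $2n$ coordinates of a vector its *tail*. For $a,c\le n$, give rows $2a-1$, $2a$ and $2n+c$ of $B$ the tails

$$\chi g_a/\ell_{2a-1},\qquad-\chi g_a/\ell_{2a},\qquad-g_c'/R,$$

respectively. These have norm less than one. Let the first $3n$ columns form the positive diagonal matrix that makes all rows unit vectors. Then $B$ has full row rank, so every right-hand side is consistent.

For $0\le k\le2n$ let $v^{(k)}=\sum_{j\le k}\ell_jB^{(j)}$. Its tail is $\chi g_a$ for $k=2a-1$, and zero for even $k$. Set

$$f_j=(B^{(j)})^Tv^{(j)}\quad(j\le2n),\qquad f_{2n+c}=1-(n+1)\chi/R .$$

The construction takes $O(n^2)$ operations.

Consider the residual at $v^{(k)}$, where $k<2n$. Its entry $j\le2n$ equals

$$(B^{(j)})^T(v^{(j)}-v^{(k)})\quad\text{if }j\le k,\qquad\ell_j+(B^{(j)})^T(v^{(j-1)}-v^{(k)})\quad\text{if }j>k.$$

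Only the tails contribute to these inner products, so they have modulus at most $4n\chi^2$. Entry $k+1$ is exactly $\ell_{k+1}$, and it is thus the unique largest of the first $2n$ entries in modulus.

Entry $2n+c$ equals $f_{2n+c}$ for even $k$, and $f_{2n+c}+\chi g_a^Tg_c'/R$ for $k=2a-1$. If $k=2a-1$ and $ac$ is an edge of a triangle, it is at least $1>\ell_{k+1}$. In every other case it is positive and at most

$$1-\chi/R=1-20n^2\chi^2<\ell_{2n}.$$

By induction, the exact method follows $v^{(0)},v^{(1)},\dots$ until it selects a row with index above $2n$. This occurs among its first $2n$ choices if and only if the graph contains a triangle. □

## 4 Conclusions

For every matrix accessible by rows and by columns, the relaxed maximum-distance rule can be carried out with high probability without a Gram matrix and without a full residual in each step. For single rows and a fixed tolerance, the amortized cost is that of a randomized extended Kaczmarz step, up to logarithmic factors and nearly linear work per digit. Greedy blocks are charged by their size and weight. The exact rule is at least as hard as triangle detection.

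The bounds are asymptotic, and the powers of the logarithm have not been optimized. On a tall consistent system, a random row step alone costs only $s_r$, which can be much less than $s$. The cost analysis also assumes a fixed right-hand side during the row iteration, so the fully interleaved form of GBEK remains open.
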